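# DUALITY THEOREMS FOR CONTINUOUS LINEAR PROGRAMMING PROBLEMS WITH CONSTANT MATRICES OF ARBITRARY SIGN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing $\int_0^T a\cdot z\,dt$ over bounded $z\ge0$ with $Bz(t)\le c(t)+\int_0^tCz(s)\,ds$, where $B$ and $C$ are constant matrices. Tyndall proved a duality theorem assuming that $Bu\le0$, $u\ge0$ forces $u=0$, and that $B$, $C$, $c$ are non-negative. We prove two theorems.

The first makes no assumption on $B$ or $C$. Suppose that each component of $c$ is non-negative, continuous and piecewise analytic, and does not return to zero after being positive. Then a finite primal value is attained in a dual problem whose solutions consist of one bounded function and one distribution. A more general condition on one feasible plan also suffices. Strict feasibility is not required. Examples show that distributions of every order occur and that a return to zero can destroy the conclusion.

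The second theorem gives bounded optimal solutions under hypotheses weaker than Tyndall's and, for constant matrices, weaker than Grinold's. It also determines exactly the pairs $B,C$ for which, at every horizon and for all constant $a,c$, a finite primal value is attained by a bounded dual solution.

Both theorems are applied to a Leontief model with disinvestment.

## 1. PREFACE

Continuous linear programs originate in Bellman's bottleneck problems [1]. Tyndall [2] proved a duality theorem for them, and Levinson [3] extended it to time-dependent matrices. Grinold [4] replaced the sign assumptions by inclusions between polyhedral cones. For constant matrices his algebraic conditions are the case $\lambda=0$ of Hypotheses Q and Q\* below.

These results exclude even simple models in which a stock can be exhausted. For such models Bellman and Lehman [5] worked formally with delta functions and their derivatives, a course which Tyndall discusses and sets aside [2, §7]. Rigorous duality theorems are known under interiority conditions of Slater type (see Shapiro [6]) and for special matrices. Pullan [7] treats separated problems with bounded controls and piecewise analytic data. Shindin and Weiss [8] treat measure solutions when $B=0$ and $a,c$ are affine, assuming only that both problems are feasible.

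Theorem 1 below applies to all constant matrices and allows any number of constraints to be forced to equality. Theorem 2 contains Tyndall's theorem and the constant-matrix case of Grinold's, and its condition on the matrices is necessary as well as sufficient. We do not treat time-dependent matrices, and our theorems do not contain those of [7] and [8].

Several tools are borrowed. Linear programming over a field of rational functions is due to Jeroslow [9], and related local analysis appears in Perold's continuous simplex method [10]. Using a preliminary multiplier to expose forced equalities is the facial reduction of Borwein and Wolkowicz [11]. The new point in Theorem 1 is that, under our hypothesis, finitely many linear systems over that field identify all the forced equalities on the whole interval, so that one preliminary multiplier is enough. Theorem 2 uses Hoffman's error bound [12], Filippov's iteration [13], and an invariance condition of the kind introduced by Nagumo [14].

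Section 2 states the theorems, and Sections 3–5 give examples and elementary facts. Sections 6–8 contain the lemmas, and Section 9 completes the proofs. Section 10 treats constant data of arbitrary sign on short intervals. Section 11 gives the economic application.

## 2. STATEMENT OF THE DUALITY THEOREMS

Let $B,C$ be real $M\times N$ matrices. Let $a,c$ be bounded measurable maps of $[0,T]$ into $\mathbb R^N,\mathbb R^M$. Put $n=N+M$, $\langle f,g\rangle=\int_0^Tf\cdot g\,dt$, and
$$Jf(t)=\int_0^tf(s)\,ds,\qquad \ell z=Bz-CJz,\qquad \ell^*w(t)=w(t)B-\int_t^Tw(s)C\,ds .$$
Define
$$Z=\{z\in L^\infty:z\ge0,\ \ell z\le c\},\qquad P=\sup_{z\in Z}\langle a,z\rangle,$$
$$W=\{w\in L^\infty:w\ge0,\ \ell^*w\ge a\},\qquad P^*=\inf_{w\in W}\langle w,c\rangle .$$
Relations between measurable functions hold almost everywhere. For continuous data, a change on a null set makes a feasible function feasible everywhere [2, Lemma 5].

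We call $z\in Z$ a *plan*. Its *slack* is the $n$-vector $(z,\,c-\ell z)$. The slack of $w\in W$ is $(\ell^*w-a,\,w)$. Tyndall assumes that $a,c$ are continuous and that

**I.** $\{u\in\mathbb R^N:u\ge0,\ Bu\le0\}=\{0\}$;

**II.** $B$, $C$ and $c(t)$ are non-negative.

### Rising functions

A function $f$ on $[0,T]$ is *rising* if $f=gh$, where $g$ is continuous and positive, $h$ is bounded and non-decreasing, and for some $\tau\in[0,T]$ and some integer $m\ge0$,
$$h=0\ \text{ on }[0,\tau],\qquad h(t)\ge(t-\tau)^m\ \text{ on }(\tau,T].$$
It is *falling* if $f(T-t)$ is rising.

The zero function and all positive continuous functions are rising. So is every continuous non-negative function which is analytic on each of finitely many closed intervals covering $[0,T]$ and does not return to zero after being positive.

**Hypothesis R.** Some $z_0\in Z$ has a slack whose components are all rising.

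**Hypothesis R\*.** Some $w_0\in W$ has a slack whose components are all falling.

If the components of $c$ are rising, then R holds with $z_0=0$, whatever $B$ and $C$ may be. This includes every constant $c\ge0$.

### Price systems

For $0\le\theta\le T$, let $\mathcal S_\theta$ be the space of $C^\infty$ functions on $(-\infty,T]$ which vanish for $t\le\theta$. Put $\mathcal S=\mathcal S_0$ and $\|f\|_{(r)}=\max|f^{(r)}|$. On $\mathcal S$ we have $\|f\|_{(r)}\le T\|f\|_{(r+1)}$.

A *distribution* will mean a functional $f\mapsto\int f^{(r)}d\mu$ on $\mathcal S$, where $\mu$ is a finite signed measure on $[0,T]$. Bounded functions are distributions in the usual way. For an $M$-vector $w$ of distributions, set $(\ell^*w)(v)=w(\ell v)$.

Fix a smooth $\varphi\ge0$ with support in $[1,2]$ and integral $1$. Put $\varphi_\delta(t)=\delta^{-1}\varphi(t/\delta)$ and
$$f^\delta(t)=\int_0^T\varphi_\delta(t-s)f(s)\,ds .$$
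For bounded $f$ we have $f^\delta\in\mathcal S$, and $f^\delta\to f$ in $L^1$ as $\delta\downarrow0$. This smoothing commutes with $J$.

Let $y:[0,T]\to\mathbb R^M$ be bounded and measurable, and let $w$ be an $M$-vector of distributions. Write
$$Y=(\ell^*y,\,y),\qquad D=(\ell^*w-a,\,w).$$
We call $(y,w)$ a *price system* if there are $\sigma_1,\dots,\sigma_n\in[0,T]$ such that, for all $k$,
$$Y\ge0,\qquad\langle y,c\rangle=0,\qquad Y_k>0\ \text{ on }(0,\sigma_k),\tag{2.1}$$
$$D_k(f)\ge0\quad\text{whenever }0\le f\in\mathcal S_{\sigma_k}.\tag{2.2}$$
Its *cost* is $\liminf_{\delta\downarrow0}w(c^\delta)$.

Thus $y$ is a costless solution of the homogeneous dual inequalities, and $w$ is excused from the $k$-th dual inequality only on an initial interval where $y$ satisfies it strictly. Each $w\in W$ gives a price system $(0,w)$ of cost $\langle w,c\rangle$.

**THEOREM 1.**

*Hypothesis:* $B$ and $C$ are arbitrary, and R holds.

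*Conclusion:*

(i) If $P$ is finite, then $P$ is the least cost of a price system, and this least cost is attained. Hence a plan $z$ and a price system are both optimal exactly when the cost equals $\langle a,z\rangle$.

(ii) If R\* also holds, then $P=P^*$.

(iii) If I holds, then $P$ is finite and is attained by a plan.

### Bounded solutions

Consider the pointed polyhedral cones
$$W_0=\{\omega\in\mathbb R^M:\omega\ge0,\ \omega B\ge0\},\qquad Z_0=\{u\in\mathbb R^N:u\ge0,\ Bu\le0\}.$$
A *generator* of either cone is a vector on an extreme ray whose components sum to $1$.

**Hypothesis Q.** For each generator $\omega$ of $W_0$ there is $\lambda\ge0$ with
$$\omega(C+\lambda B)\ge0,\qquad \omega\cdot c(t)\ge\lambda\int_0^te^{-\lambda(t-s)}\,\omega\cdot c(s)\,ds .$$

**Hypothesis Q\*.** For each generator $u$ of $Z_0$ there is $\lambda\ge0$ with
$$(C+\lambda B)u\le0,\qquad a(t)\cdot u\le\lambda\int_t^Te^{-\lambda(s-t)}\,a(s)\cdot u\,ds .$$

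The condition on $c$ holds for every $\lambda$ if $\omega\cdot c$ is non-negative and non-decreasing. Hypothesis II implies Q with $\lambda=0$, and Hypothesis I makes Q\* vacuous.

**THEOREM 2.**

(i) Under Q, the set $Z$ is not empty. If also $P<\infty$, some $w\in W$ has $\langle w,c\rangle=P$.

(ii) Under Q\*, the set $W$ is not empty. If also $P^*>-\infty$, some $z\in Z$ has $\langle a,z\rangle=P^*$.

(iii) Under Q and Q\* together, both problems have bounded optimal solutions and $P=P^*$.

(iv) For fixed $B,C$ the following are equivalent.

- (a) If $\omega\in W_0$ and $(\omega B)_j=0$, then $(\omega C)_j\ge0$.
- (b) For every $T>0$ and all constant $a,c$ with $P$ finite, some $w\in W$ has $\langle w,c\rangle=P$.

## 3. ECONOMIC MOTIVATION: AN EXAMPLE

**EXAMPLE 1.** A plant of capacity $\gamma_2>0$ works up a stock $\gamma_1$ of material, where $0<\gamma_1<\gamma_2T$. The problem is to maximize $\int_0^Tz\,dt$ subject to $Jz\le\gamma_1$ and $0\le z\le\gamma_2$. Here $P=\gamma_1$, and no bounded dual solution attains this value [2, Example 2]. Theorem 1 applies. One may take $y=0$, $w_1(f)=f(T)$ and $w_2=0$.

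Now suppose that operating at rate $z$ requires a working stock $\beta z$, with $\beta>0$. The first constraint becomes $\beta z\le\gamma_1-Jz$. The matrix $C$ still has a negative entry, so the conditions of Tyndall and Grinold fail. But I holds, and Q holds with $\lambda=1/\beta$. By Theorem 2, bounded optimal prices exist however small $\beta$ is.

## 4. SOME PROPERTIES OF DUALITY

Fubini's theorem gives $\langle w,\ell z\rangle=\langle\ell^*w,z\rangle$. Hence, for $w\in W$ and every bounded $z\ge0$,
$$\langle a,z\rangle\le\langle w,c\rangle+\langle w,(\ell z-c)_+\rangle .\tag{4.1}$$
In particular $P\le P^*$.

The substitution
$$(B,\,C,\,a(t),\,c(t))\longmapsto(-B^{\mathsf T},\,-C^{\mathsf T},\,-c(T-t),\,-a(T-t))$$
interchanges the two problems, reversing time and the signs of the values. We call it *reversal*. It interchanges R with R\*, and Q with Q\*.

Define $Gv=(v,\,-\ell v)$. If $z_0$ has slack $q$, then $z_0+v$ is a plan exactly when $q+Gv\ge0$. If $p$ is the slack of a plan $z$, the definitions of $Y$ and $D$ give
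$$\langle Y,p\rangle=\langle y,c\rangle,\qquad D(p^\delta)=w(c^\delta)-\langle a,z^\delta\rangle .\tag{4.2}$$
An $n$-vector $D$ of distributions has the form $(\ell^*w-a,\,w)$ exactly when
$$D(Gv)=-\langle a,v\rangle\qquad(v\in\mathcal S^N).\tag{4.3}$$

**LEMMA 1.** For arbitrary data, the cost of a price system is at least $\langle a,z\rangle$ for every plan $z$.

**PROOF.** Let $p$ be the slack of $z$. By (2.1) and (4.2), $Y_kp_k=0$ for each $k$, so $p_k=0$ on $(0,\sigma_k)$. Therefore $0\le p_k^\delta\in\mathcal S_{\sigma_k}$, and (2.2) gives $D(p^\delta)\ge0$. Let $\delta\downarrow0$ in (4.2). ∎

If $f=gh$ is rising and $\varepsilon>0$, then
$$f^\delta\le(1+\varepsilon)f\quad\text{for all small }\delta.\tag{4.4}$$
Indeed, $h(s)\le h(t)$ and $g(s)\le(1+\varepsilon)g(t)$ whenever $0\le t-s\le2\delta$.

## 5. ON THE LIMITS OF THE DUALITY THEOREM

**THEOREM 3.** For each $d\ge2$ there is a problem satisfying I, with constant $a$ and constant $c\ge0$, in which every optimal price system has $y\ne0$ and involves the derivative of order $d-1$ of a delta function.

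**THEOREM 4.** Let $f\ge0$ be any continuous function on $[0,T]$ which returns to zero after being positive. There is a problem satisfying I, with continuous data, with $c_1=f$ and the other components of $c$ rising, in which $P=0$ but no price system has cost $0$.

**THEOREM 5.** There is a problem with constant $a,c$ in which R holds and $W\ne\emptyset$, but $P<P^*$.

Examples 2, 3 and 4 prove these theorems in turn. We write an equation as two inequalities, and an unknown of unrestricted sign as a difference of non-negative unknowns.

**EXAMPLE 2.** Let $u_j=z_j-\tilde z_j$, where $0\le z_j,\tilde z_j\le1$ for $1\le j\le d$. Maximize $\int_0^Tu_d\,dt$ subject to
$$Ju_1=0,\qquad u_j=Ju_{j+1}\quad(j<d).$$
Every plan has $u=0$, so $P=0$. Let $(y,w)$ have cost $0$, and let $p$ be the slack of the plan $z_j=\tilde z_j=\frac12$.

Suppose $k$ indexes one of the upper or lower bounds. Then $p_k=\frac12$, so $\sigma_k=0$. By (4.2) and the proof of Lemma 1, $\liminf D_k(p_k^\delta)=0$. If $f\in\mathcal S$ vanishes near $0$, then $|f|\le2\|f\|_{(0)}p_k^\delta$ for small $\delta$. Hence $D_k(f)=0$.

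For such an $f$, apply (4.3) to the vector with $z_j=f^{(j)}$ and $\tilde z_j=0$. If $w_1,w_2$ belong to the constraints $Ju_1\le0$ and $-Ju_1\le0$, we obtain
$$(w_1-w_2)(f)=f^{(d-1)}(T).$$
If $y$ were zero, both $w_1$ and $w_2$ would be non-negative, and hence measures near $T$. This is impossible for $d\ge2$.

**EXAMPLE 3.** Choose $0<t_1<t_0\le T$ with $f>0$ on $(t_1,t_0)$ and $f(t_0)=0$. Maximize $\int_0^T(t_0-t)_+^{1/2}z_2\,dt$ over $z\ge0$ subject to
$$Jz_1-Jz_3\le f,\qquad Jz_2\le z_1,\qquad z_1+z_2\le2,\qquad z_3\le(t-t_0)_+ .$$
On $[0,t_0]$ these force successively $z_3=0$, $z_1=0$ and $z_2=0$. Thus $P=0$.

Suppose $(y,w)$ has cost $0$. The plan $(0,0,(t-t_0)_+)$ satisfies the first constraint strictly almost everywhere on $(t_1,T)$. So $y_1=0$ there.

Choose $0\le h\in\mathcal S_{t_1}$ with $h=1$ on $[(t_0+t_1)/2,\,T]$, and replace $f$ by $f+\rho^2h$. Then $(y,w)$ remains a price system, and its cost becomes $\rho^2w_1(h)$. For small $\rho>0$, the functions
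$$z_2=\mathbf 1_{(t_0-\rho,\,t_0)},\qquad z_1=Jz_2,\qquad z_3=(t-t_0)_+$$
form a plan for the new problem. Indeed, $Jz_1-Jz_3$ vanishes before $t_0-\rho$, is at most $\rho^2/2$ up to $t_0$, and equals $\rho^2/2+\rho s-s^2/2\le\rho^2$ at $t_0+s$. Lemma 1 gives $\frac23\rho^{3/2}\le\rho^2w_1(h)$, which is false for small $\rho$.

**EXAMPLE 4.** Let $T=2$. For bounded $u,v$ of unrestricted sign, put $f=J^3u$ and $g=J^2v$. Maximize $\int_0^2v\,dt=g'(2)$ subject to
$$|f-1|\le30(t-1)^2,\qquad f'\ge|g|,\qquad v\le1.\tag{5.1}$$
Introduce an unknown constrained to equal $1$, and an unknown for each iterated integral. Since $(t-1)^2=(1-2J+2J^2)1$, this gives a problem of our form with constant data.

A plan is given by $v=0$, with $f=10t^3-15t^4+6t^5$ on $[0,1]$ and $f=1$ afterwards. A dual feasible function is given by price $1$ on $v\le1$ and price $0$ on all other constraints. Its slack is constant, so R\* holds.

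For any plan, $f$ is of class $C^2$, with $f'(1)=0$ and $f'\ge0$. Hence $f''(1)=0$. Then $|g|\le f'$ gives $g'(1)=0$, and so $P\le1$.

Now take $g=t^2(t-1)/4$ on $[0,1]$, continued as a $C^1$ function with $g''=1$ on $[1,2]$. Put $f=48J|g|$. Then $f(1)=1$, $g''\le1$ and $|g'|\le g'(2)=5/4$, so (5.1) holds. This $f$ is only of class $C^1$. However, $f^\delta$ has the form $J^3u$ with $u$ bounded, and $f^\delta\to f$ in $C^1$. The violations of (5.1) by the pair $f^\delta,g$ therefore tend uniformly to zero. By (4.1), $P^*\ge5/4$.

The reversal of this problem proves Theorem 5.

## 6. THE MAIN LEMMA

Let $F=\mathbb R(x)$ be the field of rational functions. Order it by calling an element positive if it is positive for all small $x>0$.

Farkas' lemma holds over every ordered field (see [15]): either $Au\ge b$ has a solution, or there is $\eta\ge0$ with $\eta A=0$ and $\eta\cdot b>0$. Apply it with $b$ equal to each unit vector in turn, and add the results. This gives Tucker's theorem: for every matrix $A$ over $F$ there are $u,\eta$ with
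$$Au\ge0,\qquad\eta\ge0,\qquad\eta A=0,\qquad(Au)_k+\eta_k>0\ \text{ for all }k.\tag{6.1}$$
After multiplication by a positive common denominator, $u$ and $\eta$ are polynomial vectors.

The next lemma turns positivity in $F$ into positivity at all times. Let $E(t)=e^{\lambda t}$ for $t>0$, and $E(t)=0$ for $t\le0$.

**LEMMA 2.** Given finitely many positive polynomials, one can choose $\lambda>0$ so that each of them, say $f=f_mx^m+f_{m+1}x^{m+1}+\cdots$ with $f_m>0$, satisfies
$$(f(J)E)(t)\ge\frac{f_m}{2}\,\frac{t^m}{m!}\qquad(t>0).$$

**PROOF.** Since $0\le JE\le E/\lambda$, we have $0\le J^kE\le\lambda^{m-k}J^mE$ for $k\ge m$. Choose $\lambda$ so large that $\sum_{k>m}|f_k|\lambda^{m-k}\le f_m/2$ for each polynomial, and use $J^mE\ge t^m/m!$. ∎

Assume R, and let $q$ be the slack of $z_0$. Let $\tau_k$ be the number $\tau$ belonging to the rising function $q_k$. List the distinct numbers among $0,T,\tau_1,\dots,\tau_n$ as
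$$0=\theta_0<\theta_1<\dots<\theta_L=T.$$

**LEMMA 3 (Main lemma).** There are numbers $\sigma_k\in\{\theta_0,\dots,\theta_L\}$ with $\sigma_k\le\tau_k$, bounded functions $y$ and $\bar v$, a number $\gamma>0$ and an integer $r\ge1$ with the following properties.

(a) $Y=(\ell^*y,\,y)$ satisfies (2.1). For every $\delta>0$, $Y_k$ is bounded away from zero on $[0,\sigma_k-\delta]$.

(b) $\bar p=q+G\bar v$ satisfies $\bar p\ge q/2$ and $\bar p_k(t)\ge\gamma(t-\sigma_k)_+^r$.

**PROOF.** The operator $G$ is obtained by substituting $J$ for $x$ in the matrix
$$G(x)=\begin{pmatrix}I\\ xC-B\end{pmatrix}.$$
For $0\le\nu<L$, let $S_\nu=\{k:\tau_k>\theta_\nu\}$. If $k\in S_\nu$, then $q_k$ vanishes on $[0,\theta_{\nu+1}]$.

Apply (6.1) to the rows of $G(x)$ indexed by $S_\nu$. This gives polynomial vectors $u^\nu,\eta^\nu$, and we extend $\eta^\nu$ by zeros outside $S_\nu$. Let $m$ be at least as large as the exponents belonging to all the $q_k$. Choose $\lambda$ by Lemma 2 for all the positive components of the vectors $\eta^\nu$ and $x^mG(x)u^\nu$. Define
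$$\sigma_k=\max\big(\{0\}\cup\{\theta_{\nu+1}:\eta^\nu_k>0\}\big).$$
Then $\sigma_k\le\tau_k$.

For (a), set
$$Y(t)=\sum_\nu\big(\eta^\nu(J)E\big)(\theta_{\nu+1}-t),$$
and let $y$ consist of the last $M$ components. Under the substitution $t\mapsto\theta_{\nu+1}-t$, the operator $J$ becomes integration from $t$ to $T$. The identities $\eta^\nu G(x)=0$ therefore say that $Y=(\ell^*y,\,y)$.

By Lemma 2 every summand is non-negative. If $\sigma_k>0$, the summand with $\theta_{\nu+1}=\sigma_k$ bounds $Y_k$ below on $[0,\sigma_k)$ by a positive multiple of a power of $\sigma_k-t$. Also $Y_k$ vanishes after $\sigma_k$, while $q_k$ vanishes before it. Thus $\langle y,c\rangle=\langle Y,q\rangle=0$.

For (b), set
$$v^\nu(t)=\big(J^mu^\nu(J)E\big)(t-\theta_\nu).$$
The function $Gv^\nu$ vanishes up to $\theta_\nu$ and is $O((t-\theta_\nu)^m)$ afterwards. If $k\notin S_\nu$, then $\tau_k\le\theta_\nu$, so $|(Gv^\nu)_k|$ is at most a constant multiple of $q_k$. If $k\in S_\nu$, then $(Gv^\nu)_k\ge0$ by Lemma 2. Hence, for $\bar v=\varepsilon\sum_\nu v^\nu$ with $\varepsilon>0$ small,
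$$\bar p_k\ge\tfrac12q_k+\varepsilon\sum_{\nu:\,k\in S_\nu}(Gv^\nu)_k,\tag{6.2}$$
and all terms on the right are non-negative.

If $\sigma_k=\tau_k$, the first term in (6.2) gives a lower bound of the required form. If $\sigma_k<\tau_k$, write $\sigma_k=\theta_\nu$. Then $k\in S_\nu$, and $\eta_k^\nu=0$ by the definition of $\sigma_k$. By (6.1), $(G(x)u^\nu)_k>0$. Lemma 2 now bounds $(Gv^\nu)_k$ below, for $t>\sigma_k$, by a positive multiple of a power of $t-\sigma_k$. Since the interval is bounded, one pair $\gamma,r$ serves for all $k$. ∎

## 7. SOLVING THE FORCED EQUATIONS

Lemma 3 shows that the $k$-th constraint is forced to equality exactly up to time $\sigma_k$. We need to solve these equations, with a given right side, while losing only finitely many derivatives.

The operator $J$ is a bijection of each $\mathcal S_\theta$, with inverse $d/dt$. An element $f\in F$ has an expansion $x^{-d}\sum_{j\ge0}f_jx^j$ whose coefficients grow at most geometrically. Since $\|J^jh\|_{(r)}\le T^j\|h\|_{(r)}/j!$, the series
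$$f(J)h=\sum_{j\ge0}f_jJ^jh^{(d)}$$
converges in every one of our norms, and
$$\|f(J)h\|_{(r)}\le\text{const}\cdot\|h\|_{(r+d)}.\tag{7.1}$$
This action respects sums and products in $F$. Thus $\mathcal S$ is a vector space over $F$, and each $\mathcal S_\theta$ is a subspace. Put
$$\mathcal N=\prod_{k=1}^n\mathcal S_{\sigma_k},\qquad\mathcal M=G\mathcal S^N+\mathcal N .$$

**LEMMA 4.** There is an $N\times n$ matrix $H$ over $F$ such that $h-GHh\in\mathcal N$ for all $h\in\mathcal M$.

**PROOF.** For $0\le\nu<L$, let $\Pi_\nu$ be the diagonal projection onto the coordinates with $\sigma_k>\theta_\nu$. Every matrix over a field has a generalized inverse, so we may choose $H_\nu$ with
$$(\Pi_\nu G)H_\nu(\Pi_\nu G)=\Pi_\nu G .$$
Starting from $h^0=h$, define
$$h^{\nu+1}=h^\nu-GH_\nu\Pi_\nu h^\nu\in\mathcal M .$$
We claim that $h_k^\nu$ vanishes up to time $\min(\sigma_k,\theta_\nu)$. This is clear for $\nu=0$.

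Assume the claim for $\nu$. Then $\Pi_\nu h^\nu$ vanishes up to $\theta_\nu$, and hence so does $h^{\nu+1}-h^\nu$. This settles the coordinates with $\sigma_k\le\theta_\nu$. For the others, write $h^\nu=Gv+f$ with $f\in\mathcal N$. Then
$$\Pi_\nu h^{\nu+1}=(I-\Pi_\nu GH_\nu)\Pi_\nu(Gv+f)=(I-\Pi_\nu GH_\nu)\Pi_\nu f .$$
This vanishes up to $\theta_{\nu+1}$, because $\Pi_\nu f$ does.

It follows that $h^L\in\mathcal N$. By construction $h^L=h-GHh$, with $H$ independent of $h$. ∎

## 8. BOUNDEDNESS FOR THE DUAL PROBLEM

Bounded prices will come from the following estimate. We write $|\cdot|$ for the euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\mathbf 1$ for a vector of ones.

**LEMMA 5.** Under Q there is a constant $\kappa$ with this property: for each bounded $z\ge0$ there is $\hat z\in Z$ with
$$\|\hat z-z\|_1\le\kappa\,\|(\ell z-c)_+\|_1 .$$

**PROOF.** For $b\in\mathbb R^M$, let $\beta(b)$ be the largest of $0$ and the numbers $-\omega\cdot b$, where $\omega$ runs over the generators of $W_0$. Put
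$$\Gamma(b)=\{u\ge0:Bu\le b+\beta(b)\mathbf 1\}.$$
Every generator has a non-negative product with $b+\beta(b)\mathbf 1$. So $\Gamma(b)$ is not empty, by Farkas' lemma.

Hoffman's theorem [12] states that the distance from $u$ to a non-empty polyhedron $\{u':Au'\le b'\}$ is at most a constant, depending only on $A$, times $|(Au-b')_+|$. Since $\beta$ is Lipschitz, it follows that $\Gamma$ is Lipschitz for the Hausdorff distance. Consequently the point $\Phi(u,b)$ of $\Gamma(b)$ nearest to $u$ depends continuously on $(u,b)$.

Define
$$z^0=z,\qquad z^{\nu+1}(t)=\Phi\big(z^\nu(t),\,c(t)+CJz^\nu(t)\big).$$
With constants depending only on $B$ and $C$,
$$|z^1-z^0|\le\kappa_1|(\ell z-c)_+|,\qquad|z^{\nu+1}-z^\nu|\le\kappa_2J|z^\nu-z^{\nu-1}|\quad(\nu\ge1).$$
The norm of $J^\nu$ is at most $T^\nu/\nu!$ on both $L^\infty$ and $L^1$. Hence $z^\nu$ converges in $L^\infty$ to some $\hat z$, and the asserted estimate holds with $\kappa=\kappa_1e^{\kappa_2T}$. Moreover $\hat z(t)\in\Gamma(b(t))$, where $b=c+CJ\hat z$.

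It remains to prove that $\hat\beta(t)=\beta(b(t))$ vanishes. Fix a generator $\omega$ and its number $\lambda$. Put $\psi=\omega\cdot b$ and $g=\omega C\hat z+\lambda\psi$. Then
$$\omega C\hat z\ge-\lambda\,\omega B\hat z\ge-\lambda(\psi+\hat\beta),$$
so $g\ge-\lambda\hat\beta$. Also $\psi+\lambda J\psi=\omega\cdot c+Jg$. Solving this equation and using Q, we obtain
$$\psi(t)=\omega\cdot c(t)-\lambda\int_0^te^{-\lambda(t-s)}\omega\cdot c(s)\,ds+\int_0^te^{-\lambda(t-s)}g(s)\,ds\ \ge\ -\lambda J\hat\beta(t).$$
There are finitely many generators, so $0\le\hat\beta\le\text{const}\cdot J\hat\beta$. Gronwall's inequality gives $\hat\beta=0$. Thus $\hat z\in Z$. ∎

## 9. PROOFS OF THE DUALITY THEOREMS

### Proof of Theorem 1(i)

Use the notation of Lemmas 3 and 4, and put $P_0=P-\langle a,z_0\rangle\ge0$. We first construct a positive functional and then convert it into a distribution.

Let $X$ be the space of measurable $n$-vectors $f$ such that $-\alpha\bar p\le f\le\alpha\bar p$ for some $\alpha\ge0$. Let $V=\{v\in L^\infty:Gv\in X\}$. By Lemma 3(b), $q\in X$ and $\bar v\in V$. For $f\in X$, define
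$$\pi(f)=\inf\{\alpha P_0-\langle a,v\rangle:\ \alpha\ge0,\ v\in V,\ \alpha q+Gv\ge f\}.$$
The set on the right is not empty, because $\bar p=q+G\bar v$.

If $\alpha q+Gv\ge0$, then $z_0+v/\alpha'$ is a plan for every $\alpha'>\alpha$. Hence $\langle a,v\rangle\le\alpha P_0$, and so $\pi(0)=0$. Admissible pairs $(\alpha,v)$ can be added and multiplied by positive numbers. Adding pairs for $f$ and $-f$ shows that $\pi(f)>-\infty$. Thus $\pi$ is finite and sublinear.

By the Hahn–Banach theorem there is a linear functional $\Lambda\le\pi$ on $X$. We have $\pi(f)\le0$ for $f\le0$, $\pi(\pm Gv)\le\mp\langle a,v\rangle$, and $\pi(q)\le P_0$. Therefore
$$\Lambda(f)\ge0\ \ (f\ge0),\qquad\Lambda(Gv)=-\langle a,v\rangle\ \ (v\in V),\qquad\Lambda(q)\le P_0 .\tag{9.1}$$

For $f\in\mathcal N$, Taylor's formula and Lemma 3(b) give $|f_k|\le\gamma^{-1}\|f\|_{(r)}\,\bar p_k$. Hence $\mathcal N\subset X$ and
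$$|\Lambda(f)|\le\gamma^{-1}\Lambda(\bar p)\,\|f\|_{(r)}\qquad(f\in\mathcal N).$$
Using Lemma 4, define
$$D(h)=\Lambda(h-GHh)-\langle a,Hh\rangle\qquad(h\in\mathcal M).$$
By the preceding estimate and (7.1), $|D(h)|\le\text{const}\cdot\|h\|_{(r')}$ for some $r'$. The Hahn–Banach and Riesz theorems extend $D$ to an $n$-vector of distributions.

Suppose $h=Gv+f$ with $v\in\mathcal S^N$ and $f\in\mathcal N$. Then
$$G(v-Hh)=(h-GHh)-f\in\mathcal N .$$
So $v-Hh\in V$, and (9.1) yields
$$D(Gv+f)=\Lambda(f)-\langle a,v\rangle .$$
Taking $f=0$ gives (4.3), so $D=(\ell^*w-a,\,w)$ for some $w$. Taking $v=0$ gives (2.2). With the function $y$ of Lemma 3, the pair $(y,w)$ is therefore a price system.

Finally, $q^\delta\in\mathcal N$ because $\sigma_k\le\tau_k$. Given $\varepsilon>0$, relations (4.2), (4.4) and (9.1) give, for small $\delta$,
$$w(c^\delta)=\Lambda(q^\delta)+\langle a,z_0^\delta\rangle\le(1+\varepsilon)P_0+\langle a,z_0^\delta\rangle .$$
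Hence $\limsup w(c^\delta)\le P$. Together with Lemma 1, this proves (i) and shows that
$$\lim_{\delta\downarrow0}w(c^\delta)=P.\tag{9.2}$$
∎

### Proof of Theorem 1(ii)

Both problems are feasible, so $P$ is finite. Let $(y,w)$ be the price system just constructed, and let $d$ be the slack of the function $w_0$ in R\*.

For a distribution $g$, define the continuous function $g_\delta(s)=g(\varphi_\delta(\cdot-s))$ on $[0,T]$. By Fubini's theorem, $\langle g_\delta,f\rangle=g(f^\delta)$ for bounded $f$. Since $\ell$ commutes with $f\mapsto f^\delta$, the operator $\ell^*$ commutes with $g\mapsto g_\delta$.

Fix $\varepsilon>0$. By (4.4) with time reversed, $d_\delta\le(1+\varepsilon)d$ for small $\delta$. Consider the bounded function
$$\tilde w=w_0+\frac{(w-w_0)_\delta}{1+\varepsilon}+\rho y .$$
We have
$$(\ell^*\tilde w-a,\ \tilde w)=\Big(d-\frac{d_\delta}{1+\varepsilon}\Big)+\frac{D_\delta}{1+\varepsilon}+\rho Y .$$
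The first term is non-negative. By (2.2), the $k$-th component of $D_\delta(s)$ is non-negative for $s\ge\sigma_k-\delta$. On $[0,\sigma_k-\delta]$ that component is bounded, while $Y_k$ is bounded away from zero. Hence $\tilde w\in W$ once $\rho$ is large enough, depending on $\delta$.

Since $\langle y,c\rangle=0$,
$$P^*\le\langle\tilde w,c\rangle=\langle w_0,c\rangle+\frac{w(c^\delta)-\langle w_0,c^\delta\rangle}{1+\varepsilon}.$$
Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. By (9.2), $P^*\le P$. ∎

### Proof of Theorem 2(i)–(iii)

Assume Q. Lemma 5 with $z=0$ shows that $Z\ne\emptyset$. Let $P$ be finite, and put $\kappa'=\kappa\|a\|_\infty$. Lemma 5 gives
$$\langle a,z\rangle\le\alpha P+\kappa'\|(\ell z-\alpha c)_+\|_1$$
for $\alpha=1$ and all bounded $z\ge0$. By scaling and continuity the same holds for all $\alpha\ge0$. As in the proof of Theorem 1(i), it follows that
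$$\pi(f)=\inf\{\alpha P-\langle a,z\rangle+\kappa'\|(f+\ell z-\alpha c)_+\|_1:\ \alpha\ge0,\ 0\le z\in L^\infty\}$$
is finite and sublinear on $L^1([0,T];\mathbb R^M)$.

Take a linear functional dominated by $\pi$. Since $\pi(f)\le\kappa'\|f_+\|_1$, it is represented by a bounded function $w\ge0$. Since $\pi(-\ell z)\le-\langle a,z\rangle$ for all bounded $z\ge0$, we have $\ell^*w\ge a$. Since $\pi(c)\le P$, we have $\langle w,c\rangle\le P$, and (4.1) gives equality. This proves (i).

Part (ii) follows by reversal. Under both hypotheses $Z$ and $W$ are non-empty, so both values are finite, and (iii) follows. ∎

### Proof of Theorem 1(iii)

By I and Farkas' lemma there is $\omega\ge0$ with $\omega B\ge\mathbf 1$. The function $\rho e^{\mu(T-t)}\omega$ lies in $W$ when $\mu$ and $\rho$ are large. As $Z\ne\emptyset$, both values are finite. Hypothesis Q\* is vacuous, so Theorem 2(ii) supplies an optimal plan. ∎

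### Proof of Theorem 2(iv)

Let $c$ be constant. For a plan $z$ and $\omega\in W_0$, we have $\omega\cdot c+\omega CJz\ge\omega Bz\ge0$ almost everywhere. By continuity,
$$\omega\cdot c+\omega CJz(t)\ge0\qquad(0\le t\le T).\tag{9.3}$$

Assume (a). Then $\omega(C+\lambda B)\ge0$ for every generator $\omega$ if $\lambda$ is large. If $P$ is finite, a plan exists, and (9.3) at $t=0$ gives $\omega\cdot c\ge0$. So Q holds, and (b) follows from part (i).

Now suppose (a) fails. Decomposing the offending vector into generators, we find a generator $\omega$ and an index $j$ with $(\omega B)_j=0>(\omega C)_j$. By Farkas' lemma, the cone
$$K=\{Bu+p:u\ge0,\ p\ge0\}$$
consists of the vectors having a non-negative product with every generator of $W_0$.

An extreme ray of a polyhedral cone is exposed. Hence there is $b\in K$ which is orthogonal to $\omega$ and has a positive product with every other generator. Adding a large multiple of $Be_j$, where $e_j$ is the $j$-th unit vector, preserves these properties. We may therefore assume
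$$b=Bu^0+p^0,\qquad u^0\ge0,\quad p^0\ge0,\qquad\omega Cu^0<0 .$$
For small $\varepsilon>0$, the vector $b-\varepsilon Cu^0$ has a positive product with every generator. Thus, for some $\gamma>0$,
$$b-\varepsilon Cu^0=Bu^1+p^1,\qquad u^1\ge0,\quad p^1\ge\gamma\mathbf 1 .$$

Take $T\le\varepsilon$, write $s=(T-t)/\varepsilon$, and define
$$z(t)=(1-s)u^0+su^1,\qquad c=b-\int_0^TCz\,dt,\qquad a=-\omega C .$$
Direct calculation gives
$$c-\ell z=(1-s)p^0+sp^1-\tfrac12\varepsilon s^2C(u^1-u^0).$$
For small $T$ this is at least $\frac12\gamma s\mathbf 1$. So $z$ is a plan, and $\langle a,z\rangle=\omega\cdot c$. By (9.3) at $t=T$, it is optimal.

Suppose $w\in W$ has $\langle w,c\rangle=P$. For small $\xi>0$, the function $z+\xi e_j$ violates the constraints by $O(\xi)$, and only on an interval of length $O(\xi)$ ending at $T$. Hence (4.1) gives $\xi a_jT\le O(\xi^2)$. Since $a_j>0$, this is impossible. Thus (b) fails. ∎

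## 10. RELATED RESULTS

For constant data on a short interval, Hypotheses R and R\* follow from feasibility alone.

**THEOREM 6.** Let $B,C$ and the constant vectors $a,c$ be arbitrary. There is $T_0>0$, depending on these data, such that for $0<T\le T_0$:

(i) if $P$ is finite, some price system has cost $P$;

(ii) if $Z$ and $W$ are non-empty, then $P=P^*$.

By Example 4, the restriction on $T$ cannot be removed from (ii).

**PROOF.** By Theorem 1 and reversal, it suffices to show that if a plan $z$ exists for some horizon, then R holds for all sufficiently small horizons.

Choose $\rho$ with $z\le\rho\mathbf 1$. Write the inequalities $0\le z\le\rho\mathbf 1$ and $\ell z\le c$ together as
$$p:=A(J)z-b\ge0,$$
where $A(x)$ is a polynomial matrix and $b$ is a constant vector.

Suppose that $A(x)u\ge b$ has no solution over $F$. Farkas' lemma gives a polynomial vector $\eta\ge0$ with $\eta A=0$ and $\eta\cdot b>0$. Choose $E$ by Lemma 2 for $\eta\cdot b$ and the positive components of $\eta$. Convolution on $[0,t]$ commutes with $J$, so
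$$\sum_k\big(\eta_k(J)E\big)*p_k=-\big((\eta\cdot b)(J)E\big)*1 .$$
For $t>0$ the left side is non-negative and the right side is negative, a contradiction.

So there is a solution $u\in F^N$. Since $0\le u\le\rho\mathbf 1$, it has no pole at $0$. Write $u=\sum_{j\ge0}u_jx^j$ and define the entire function
$$z_0(t)=\sum_{j\ge0}u_j\,\frac{t^j}{j!}.$$
If a component of $Au-b$ is $\sum f_jx^j$, the corresponding component of $A(J)z_0-b$ is $\sum f_jt^j/j!$. It is either zero or has a positive first non-zero coefficient. It is therefore rising on every sufficiently short interval $[0,T]$, and R holds there. ∎

## 11. AN APPLICATION TO A LEONTIEF MODEL WITH DISINVESTMENT

Consider $N$ goods, each produced by one activity. Let $A\ge0$ be the consumption matrix, $B\ge0$ the matrix of capital requirements, and $c_0\ge0$ the initial stocks. The activity levels $z\ge0$ must satisfy
$$Bz(t)\le c_0+\int_0^t(I-A)z(s)\,ds,$$
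and the objective is $\langle a,z\rangle$.

Tyndall [2, §13] applies his theorem to this model of Dorfman, Samuelson and Solow [16] under two further assumptions: that $A$ is productive, and that stocks never decrease, so that $(I-A)z\ge0$. We impose neither.

**COROLLARY.** Suppose that every column of $B$ has a positive entry.

(i) For every $T$, every $c_0\ge0$ and every bounded $a$, there are an optimal plan and a price system whose cost equals its value.

(ii) Bounded optimal prices of that cost exist for all such $T,c_0,a$ if and only if
$$B_{ij}>0\quad\text{whenever}\quad(I-A)_{ij}<0 .$$

**PROOF.** Hypothesis I holds, and R holds with $z_0=0$. Theorem 1 gives (i).

Since $B\ge0$, the generators of $W_0$ are the unit vectors. The displayed condition is therefore condition (a) of Theorem 2(iv). If it holds, then Q and Q\* hold, and Theorem 2(iii) applies. If it fails, Theorem 2(iv) gives a horizon and constant data with finite value for which no bounded price attains that value. For these data, (9.3) at $t=0$ shows that $c_0\ge0$. ∎

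Thus ordinary price functions suffice for all data exactly when every good that an activity uses up is also one that it must hold in stock.

## 12. BIBLIOGRAPHY

[1] R. Bellman, *Dynamic Programming*, Princeton University Press, 1957.

[2] W. F. Tyndall, "A duality theorem for a class of continuous linear programming problems," Technical Report No. 1, Brown University, 1963 (AD 402 617); *J. Soc. Indust. Appl. Math.* 13 (1965). Section and lemma numbers refer to the report.

[3] N. Levinson, "A class of continuous linear programming problems," *J. Math. Anal. Appl.* 16 (1966).

[4] R. C. Grinold, "Continuous programming, part one: linear objectives," *J. Math. Anal. Appl.* 28 (1969); "Symmetric duality for continuous linear programs," *SIAM J. Appl. Math.* 18 (1970).

[5] R. S. Lehman, "On the continuous simplex method," RAND Research Memorandum RM-1386, 1954.

[6] A. Shapiro, "On duality theory of conic linear problems," in *Semi-Infinite Programming: Recent Advances*, Kluwer, 2001.

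[7] M. C. Pullan, "A duality theory for separated continuous linear programs," *SIAM J. Control Optim.* 34 (1996).

[8] E. Shindin and G. Weiss, "Symmetric strong duality for a class of continuous linear programs with constant coefficients," arXiv:1403.0112; "Structure of solutions for continuous linear programs with constant coefficients," arXiv:1403.2186, Theorem 4.1.

[9] R. G. Jeroslow, "Asymptotic linear programming," *Operations Research* 21 (1973).

[10] A. F. Perold, "Fundamentals of a continuous time simplex method," Technical Report, Systems Optimization Laboratory, Stanford University, 1978.

[11] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.* 83 (1981).

[12] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards* 49 (1952).

[13] A. F. Filippov, "Classical solutions of differential equations with multi-valued right-hand side," *SIAM J. Control* 5 (1967).

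[14] M. Nagumo, "Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen," *Proc. Phys.-Math. Soc. Japan* 24 (1942).

[15] M. Dvorak and V. Kolmogorov, "Duality theory in linear optimization and its extensions – formally verified," arXiv:2409.08119.

[16] R. Dorfman, P. A. Samuelson and R. M. Solow, *Linear Programming and Economic Analysis*, McGraw-Hill, 1958.
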